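# When Does Matching Dislocation Break Federated Adam? An Exact Threshold for the Locally Amended Technique

Claude

*Autonomous unpublished manuscript*

**Abstract.** Federated training is often improved by running Adam on the server, or by amending each local step with the previous round's pseudo gradient. Sun et al. observed that the two work badly together and called this *matching dislocation*. We ask whether the combination at least converges when the server moves slowly. For smooth strongly convex clients with exact gradients and full participation, the answer is decided by the sign of one explicit number $\Theta$. If $\Theta>0$, the method converges globally at a linear rate, without bounded gradients or bounded heterogeneity. If $\Theta<0$, it can stay away from the solution forever, however small the server steps are, on a problem that either ingredient solves alone. For many local steps and a small amended weight, the transition is at $\eta_lKL=12+8\sqrt3$. The loss can even diverge to infinity with identical convex clients. The cause is that the amendment is spread over the local steps. Applying it once, at the start of the round, always gives $\Theta>0$.

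## 1 Introduction

In federated learning (FL), clients take $K$ local steps between communications and the server aggregates their offsets [2]. The aggregated offset acts as a pseudo gradient, which can be used in two ways. FedAdam [3] feeds it to an adaptive server optimizer. FedCM [4] returns it to the clients, who mix it into every local step with weight $1-\alpha$.

In their work on FedLADA, Sun et al. [1] call the second device the locally amended technique, and they test its combination with the first. On TinyImageNet, the amendment adds 6.6 points of accuracy to FedAvg and server Adam adds 4.3. Together they add only 0.5 [1, Table 3]. The explanation offered in [1, Section 5] is that Adam moves the model to a point where the stored pseudo gradient is inaccurate. On that account, a smaller server step should remove the problem at the price of speed. This raises a question:

> *For which local hyperparameters does amended FedAdam converge once the server learning rate is small enough?*

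To answer it, we freeze the server model $x$ and let the amended term settle at an equilibrium $A(x)$. A slow server follows this vector field. We compute a cocoercivity constant $\Theta$ for $A$, and show that its sign decides the worst-case behavior of the full algorithm, including both Adam moments.

Our contributions are as follows.

- We prove global linear convergence when $\Theta>0$ and non-convergence for arbitrarily small server steps when $\Theta<0$. This holds for every $K$ and every way of distributing the amendment over the round.
- We show that the threshold is specific to the adaptive server. As $\alpha\to0$, an SGD server tolerates $\eta_lKL$ of order $\alpha^{-2/3}$, while the limit for Adam stays bounded.
- We give an example with identical clients whose loss tends to infinity. It covers the weights $\alpha=0.1$ and $\alpha=0.05$ used in [1], for every $K\ge2$.
- We prove that front-loading the amendment removes the threshold at no extra cost.

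## 2 Related Work

**Federated Learning.** Client-level momentum is used in FedCM [4] and Mime [5]. Cheng et al. [6] prove that it removes the need for bounded heterogeneity under full participation. Their server update is linear in the pseudo gradient. The locally adaptive amended update is analyzed in [1] and again in [7].

Applying momentum before the local steps is an existing idea. It appears in DOMO [8], which is compared there with an evenly scattered variant, and in FedACG [9]. Our contribution is to show that this choice decides convergence under an adaptive server.

FedAvg with a constant local step converges to a fixed point that may differ from the minimizer [10], [11]. Charles and Rush [12] transfer guarantees for general server optimizers to FL when the pseudo gradient is itself a gradient field. We do not need that assumption. Sharma et al. [13] obtain an exact stability condition for outer Nesterov momentum on random quadratics.

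**Adaptive Optimization.** The analyses of FedAdam [3] and FedAMS [14] cover stochastic non-convex problems. They assume bounded gradients and $\eta_l=O(1/(KL))$, and have no amended term. AdaFed [15] needs no knowledge of $L$, but uses a scalar step and a local scale that vanishes over time. In the deterministic strongly convex setting, we replace sufficient conditions of this kind by a sharp one.

Known failures of adaptive methods come from rare large gradients [16] or from adaptive maps applied separately on each client [17], [18]. Neither is present here. To our knowledge, no earlier work proves non-convergence of amended FedAdam or locates its threshold.

Our proofs borrow two ideas. Summing cocoercivity inequalities along a trajectory is standard in the analysis of first-order methods [19]. Measuring progress by a convex function of the vector field goes back to Krasovskii's method and to dual-space preconditioning [20].

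## 3 Methodology

### 3.1 Preliminary and Notations

**Problem setup.** We minimize $F=\frac1n\sum_{i=1}^nF_i$ over $\mathbb R^d$ and write $x^*$ for a minimizer. All clients participate in each round and use exact gradients.

**Notations.** The local learning rate is $\eta_l>0$ and the amended weight is $\alpha\in(0,1]$. Set

$$\bar\alpha=1-\alpha,\qquad \gamma=\alpha\eta_l,\qquad \lambda=K\eta_l,\qquad \Lambda=\lambda L .$$

Thus $\gamma$ is the step that multiplies a local gradient. The norm is Euclidean. Squares, roots, absolute values and quotients of vectors are coordinatewise.

### 3.2 Amended Global Adaptive Optimizer

An *amendment schedule* is a sequence $0\le\ell_0\le\dots\le\ell_K=\bar\alpha\lambda$. Here $\ell_\tau$ is the amount of amendment applied before gradient $\tau$ is evaluated. The amended term, written $\mathbf g_a$ in [1], is denoted by $a$.

**Algorithm 1 (amended FedAdam).** Fix $\beta_1,\beta_2\in[0,1)$, $\epsilon>0$ and $v_0\ge0$. Start from $x^0$ with $a^0=m^0=0$ and $v^0=v_0\mathbf 1$. In round $t$, client $i$ computes

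$$y_{i,\tau}=x^t-\ell_\tau a^t-\gamma\sum_{r<\tau}\nabla F_i(y_{i,r}),\qquad \tau=0,\dots,K. \tag{1}$$

With a step $\eta_t>0$, the server then sets

$$
\begin{aligned}
a^{t+1}&=\frac1{n\lambda}\sum_i(x^t-y_{i,K}),\\
m^{t+1}&=\beta_1m^t+(1-\beta_1)a^{t+1},\qquad v^{t+1}=\beta_2v^t+(1-\beta_2)(a^{t+1})^2,\\
u^t&=\frac{m^{t+1}}{\sqrt{v^{t+1}}+\epsilon},\qquad x^{t+1}=x^t-\eta_tu^t .
\end{aligned}
$$

Two schedules are of particular interest.

- The *uniform* schedule $\ell_\tau=\bar\alpha\eta_l\tau$ gives the local update $y\leftarrow y-\eta_l(\alpha\nabla F_i(y)+\bar\alpha a^t)$ of [1, Section 5].
- The *front-loaded* schedule $\ell_\tau\equiv\bar\alpha\lambda$ applies the same total amendment before the first local step.

Taking $\alpha=1$ gives FedAdam. Using the *SGD server* $x^{t+1}=x^t-\eta_ta^{t+1}$ with the uniform schedule gives FedCM.

### 3.3 The Dislocation Margin

Let $\bar\ell$ and $s^2$ be the mean and variance of $\ell_\tau$ for $\tau$ uniform on $\{0,\dots,K-1\}$. Put $\omega=1/L-\gamma/2$ and define

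$$\boxed{\ \Theta=\omega+\frac{\gamma K}{2}+\bar\ell-\frac{s^2}{4\omega}\ } \tag{2}$$

The mean of the schedule increases this margin, and its variance decreases it.

### 3.4 Convergence Analysis

**Assumption 3.1 (Smoothness).** Every $F_i$ is convex with an $L$-Lipschitz gradient, and $\gamma L<2$.

**Assumption 3.2 (Strong Convexity).** Every $F_i$ is $\mu$-strongly convex for some $\mu>0$.

Under both assumptions, FedAvg with $K$ local steps of size $\gamma$ is a contraction. Let $x^\infty$ be its fixed point, which equals $x^*$ whenever the clients share a minimizer. Define

$$q=\max\{1-\gamma\mu,\gamma L-1\},\qquad c_0=\frac{1-q^K}{2\lambda},\qquad \nu=\min\{\alpha,1-\beta_1,1-\beta_2\}.$$

All proofs are in the appendix.

**Theorem 3.3 (Positive margin).** *Let Assumptions 3.1 and 3.2 hold, let $\Theta>0$, and let $\eta_t\le\nu\epsilon\Theta/28$. From every $x^0$, Algorithm 1 satisfies*

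$$\|x^T-x^\infty\|\le\frac G{c_0}\exp\Big(-\frac{\Theta c_0^2}{8G}\sum_{t<T}\eta_t\Big),$$

*where $G=2\epsilon+\big(16\|x^0-x^\infty\|^2/\Theta^2+5dv_0\big)/\epsilon$.*

**Theorem 3.4 (Negative margin).** *Fix $L$ and hyperparameters with $\gamma L<2$, $\beta_1^2<\beta_2$ and $\Theta<0$. Let $\bar\eta,\varrho>0$ be arbitrary. There exist a dimension $d$, a point $x^0$, and two clients satisfying Assumptions 3.1 and 3.2, with $\sup_x\|\nabla F_1(x)-\nabla F_2(x)\|<\infty$ and $x^\infty=x^*$, for which the following hold.*

*(a) For every sequence $0<\eta_t\le\bar\eta$, Algorithm 1 has $\|\nabla F(x^t)\|\ge\varrho$ for all $t$.*

*(b) If the server is changed to SGD, or if the amendment is removed ($\alpha=1$ with the same $\gamma$), then $x^t\to x^*$ for all sufficiently small steps with $\sum_t\eta_t=\infty$.*

For the uniform schedule, $\bar\ell=\bar\alpha\eta_l(K-1)/2$ and $s^2=\bar\alpha^2\eta_l^2(K^2-1)/12$. Substituting into (2) gives the answer to our question.

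**Corollary 3.5 (Exact threshold).** *Let $\alpha\eta_lL<2$ and $\beta_1^2<\beta_2$. With the uniform schedule and sufficiently small non-summable server steps, Algorithm 1 converges to $x^\infty$ on every problem with $L$-smooth strongly convex clients if*

$$(1-\alpha)^2(\eta_lL)^2(K^2-1)<12\,(2-\alpha\eta_lL)\,\big(2+(K-1)\eta_lL\big). \tag{3}$$

*If the reverse strict inequality holds, Theorem 3.4 applies. As $K\to\infty$ with $\Lambda$ and $\alpha<1$ fixed, the boundary tends to*

$$\Lambda^*(\alpha)=\frac{12+4\sqrt{9+3(1-\alpha)^2}}{(1-\alpha)^2},\qquad \Lambda^*(0^+)=12+8\sqrt3 .$$

For the front-loaded schedule, $s=0$ and $\Theta=\omega+\alpha\lambda/2+\bar\alpha\lambda>\lambda/2$.

**Corollary 3.6 (Repair).** *With the front-loaded schedule, Theorem 3.3 applies for every $K$, every $\alpha\in(0,1]$ and every $\eta_l<2/(\alpha L)$. In particular, it applies to plain FedAdam for every $K$ and every $\eta_l<2/L$.*

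The next result shows that the bounded threshold is caused by the adaptive server.

**Theorem 3.7 (SGD server).** *Let Assumptions 3.1 and 3.2 hold, and use the uniform schedule with $\alpha<1$. If*

$$(1-\alpha)\alpha^2\Lambda^3<12(2-\gamma L)^2,$$

*then FedCM converges to $x^\infty$ from every $x^0$, for all sufficiently small non-summable server steps.*

**Remark 3.8.** The failure in Theorem 3.4 is not client-drift bias, since $x^\infty=x^*$. It is also different from the small oscillation of constant-step Adam, since $\varrho$ does not shrink with the steps.

**Remark 3.9.** The threshold does not depend on $\mu$, the heterogeneity, $\beta_1$, $\beta_2$ or $\epsilon$. We do not treat the boundary case $\Theta=0$, and we do not claim that the rate in Theorem 3.3 is optimal.

## 4 Examples

### 4.1 Divergence with Identical Clients

Theorem 3.4 uses two different clients and a symmetric initial point. At the standard local gradient step $1/L$, failure needs neither.

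**Theorem 4.1.** *Use the uniform schedule with $\gamma=1/L$ and $\beta_1^2<\beta_2$, and suppose that*

$$4\alpha K<K-1+\alpha .$$

*There is a polyhedral cone $\mathcal C$ with the following property. Let every client have the convex $L$-smooth loss $F=\frac L2\operatorname{dist}(\cdot,\mathcal C)^2$. For each $\bar\eta>0$, there is an open ball of initial points from which Algorithm 1 satisfies*

$$F(x^T)=\Omega\Big(\big(\textstyle\sum_{t<T}\eta_t\big)^2\Big)$$

*for every sequence $0<\eta_t\le\bar\eta$.*

For $\alpha\le0.1$, the hypothesis holds for every $K\ge2$. For $K=2$ it reads $\alpha<1/7$, while (3) with $\gamma=1/L$ reads $\alpha>1/7$. In that case, identical clients already reach the threshold.

### 4.2 Sensitivity to the Amended Weight

The table evaluates the conditions on $\eta_lKL$ in the limit $K\to\infty$.

| $\alpha$ | 0.1 | 0.05 | 0.01 | 0.001 |
|---|---|---|---|---|
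| Adam server, uniform (exact) | 31.5 | 28.5 | 26.3 | 25.9 |
| SGD server, uniform (sufficient only) | 17.4 | 27.2 | 78.5 | 363 |
| Adam server, front-loaded | $\infty$ | $\infty$ | $\infty$ | $\infty$ |

## 5 Discussion: Uniform vs. Front-Loaded Amendment

Under the uniform schedule, the amended term carries a client across a valley of its loss during the round. The client collects gradients from both walls. Their components across the valley partly cancel, but their components along it can add up to a push away from the solution.

This push is small. In the example of Theorem 4.1, $-A(x)$ is still a descent direction for $F$. Adam, however, gives small and large coordinates comparable speeds. When the wrong component is shared by many coordinates, it dominates the server update. A smaller server step changes the speed of this motion but does not reverse it.

Under the front-loaded schedule, all gradients in a round see the same amendment. The variance term in (2) vanishes, and $A$ is monotone.

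This is consistent with the design choice in FedLADA [1], which preconditions on the clients. With a common frozen preconditioner and no local first moment, FedLADA is FedCM in rescaled coordinates. Theorem 3.7 then applies with the rescaled smoothness constant.

## 6 Conclusions

Matching dislocation can persist at arbitrarily small server learning rates. For smooth strongly convex clients, the sign of (2) determines when this happens, and front-loading the amendment prevents it. The counterexamples also limit any theory for larger problem classes that contain ours. The positive results assume exact gradients, full participation and strong convexity. We have run no experiments, and whether this mechanism dominates in the deep networks of [1] remains an empirical question.

## References

[1] Y. Sun, L. Shen, H. Sun, L. Ding, and D. Tao, "Efficient federated learning via local adaptive amended optimizer with linear speedup," arXiv:2308.00522, 2023.

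[2] B. McMahan et al., "Communication-efficient learning of deep networks from decentralized data," AISTATS, 2017.

[3] S. Reddi et al., "Adaptive federated optimization," ICLR, 2021.

[4] J. Xu, S. Wang, L. Wang, and A. C. Yao, "FedCM: Federated learning with client-level momentum," arXiv:2106.10874, 2021.

[5] S. P. Karimireddy et al., "Mime: Mimicking centralized stochastic algorithms in federated learning," arXiv:2008.03606, 2020.

[6] Z. Cheng, X. Huang, P. Wu, and K. Yuan, "Momentum benefits non-IID federated learning simply and provably," ICLR, 2024.

[7] Y. Sun and D. Tao, "A consistency principle for federated learning," arXiv:2611.39510, 2026.

[8] A. Xu and H. Huang, "Coordinating momenta for cross-silo federated learning," AAAI, 2022.

[9] G. Kim, J. Kim, and B. Han, "Communication-efficient federated learning with accelerated client gradient," CVPR, 2024.

[10] G. Malinovskiy et al., "From local SGD to local fixed-point methods for federated learning," ICML, 2020.

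[11] R. Pathak and M. J. Wainwright, "FedSplit: An algorithmic framework for fast federated optimization," NeurIPS, 2020.

[12] Z. Charles and K. Rush, "Iterated vector fields and conservatism, with applications to federated learning," ALT, 2022.

[13] N. Sharma et al., "Understanding stability of outer Nesterov momentum on stochastic pseudo-gradients," arXiv:2610.22623, 2026.

[14] Y. Wang, L. Lin, and J. Chen, "Communication-efficient adaptive federated learning," ICML, 2022.

[15] Z. Wang, A. Dadras, and A. Yurtsever, "Adaptive federated optimization across smooth and nonsmooth regimes," arXiv:2610.39716, 2026.

[16] S. Reddi, S. Kale, and S. Kumar, "On the convergence of Adam and beyond," ICLR, 2018.

[17] X. Chen, X. Li, and P. Li, "Toward communication efficient adaptive gradient method," FODS, 2020.

[18] Y. Takezawa, A. Koloskova, X. Jiang, and S. U. Stich, "FedMuon: Federated learning with bias-corrected LMO-based optimization," arXiv:2509.26337, 2025.

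[19] L. Lessard, B. Recht, and A. Packard, "Analysis and design of optimization algorithms via integral quadratic constraints," SIAM J. Optim., 2016.

[20] C. J. Maddison, D. Paulin, Y. W. Teh, and A. Doucet, "Dual space preconditioning for gradient descent," SIAM J. Optim., 2021.

[21] H. H. Bauschke and P. L. Combettes, *Convex Analysis and Monotone Operator Theory in Hilbert Spaces*, 2nd ed., Springer, 2017.

## Appendix A: Proofs

We use two standard facts about a convex $L$-smooth function $f$ [21]. First, its gradient is cocoercive:

$$\langle\nabla f(y)-\nabla f(y'),y-y'\rangle\ge\|\nabla f(y)-\nabla f(y')\|^2/L .$$

Second, $I-\gamma\nabla f$ is $q$-Lipschitz, where $q=1$ is allowed when $\mu=0$. Assumption 3.1 is in force throughout.

### A.1 Preliminary Lemmas

Let $\mathcal T(x,a)$ be the value of $a^{t+1}$ produced from $(x^t,a^t)=(x,a)$. Write $\operatorname{avg}$ for the average over clients $i$ and steps $0\le\tau<K$. By (1),

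$$\mathcal T(x,a)=\bar\alpha a+\alpha\operatorname{avg}\nabla F_i(y_{i,\tau}). \tag{4}$$

**Lemma A.1 (Equilibrium).** *The map $\mathcal T(x,\cdot)$ is an $\bar\alpha$-contraction. Its fixed point $A(x)$ satisfies*

$$c_0\|x-x'\|\le\|A(x)-A(x')\|\le\frac2{\alpha\lambda}\|x-x'\| .$$

*The zeros of $A$ are the fixed points of FedAvg with local step $\gamma$.*

*Proof.* We have $y_{i,0}=x-\ell_0a$ and $y_{i,\tau+1}=(I-\gamma\nabla F_i)(y_{i,\tau})-(\ell_{\tau+1}-\ell_\tau)a$. Writing $\Delta$ for the difference between two runs,

$$\|\Delta y_{i,K}\|\le q^K\|\Delta x\|+\bar\alpha\lambda\|\Delta a\| . \tag{5}$$

This proves the contraction. At the fixed points it gives $\|\lambda\Delta A-\Delta x\|\le q^K\|\Delta x\|+\bar\alpha\lambda\|\Delta A\|$, and both bounds follow from the triangle inequality. Finally, $A(x)=0$ exactly when $\mathcal T(x,0)=0$. ∎

**Lemma A.2 (Cocoercivity).** *For all $x,x'$,*

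$$\langle A(x)-A(x'),x-x'\rangle\ge\Theta\|A(x)-A(x')\|^2 .$$

*Proof.* Run (1) from $(x,A(x))$ and from $(x',A(x'))$. Let $e_{i,\tau}$ and $g_{i,\tau}$ be the differences of the local iterates and of the local gradients. Put $b=A(x)-A(x')$ and $Q=\operatorname{avg}\|g_{i,\tau}\|^2$. By (4) and (1),

$$b=\operatorname{avg}g_{i,\tau},\qquad x-x'=e_{i,\tau}+\gamma\sum_{r<\tau}g_{i,r}+\ell_\tau b .$$

Take the inner product of the second identity with $g_{i,\tau}$ and average. The left side becomes $\langle b,x-x'\rangle$. The three terms on the right satisfy

$$\operatorname{avg}\langle g_{i,\tau},e_{i,\tau}\rangle\ge Q/L,$$

$$\gamma\operatorname{avg}\sum_{r<\tau}\langle g_{i,\tau},g_{i,r}\rangle=\frac{\gamma}{2nK}\sum_i\Big\|\sum_\tau g_{i,\tau}\Big\|^2-\frac\gamma2Q\ge\frac{\gamma K}2\|b\|^2-\frac\gamma2Q,$$

$$\operatorname{avg}\ell_\tau\langle g_{i,\tau},b\rangle=\bar\ell\|b\|^2+\operatorname{avg}(\ell_\tau-\bar\ell)\langle g_{i,\tau}-b,b\rangle\ge\bar\ell\|b\|^2-s\|b\|\sqrt{Q-\|b\|^2}.$$

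Therefore

$$\langle b,x-x'\rangle\ge\omega Q+\Big(\frac{\gamma K}2+\bar\ell\Big)\|b\|^2-s\|b\|\sqrt{Q-\|b\|^2}. \tag{6}$$

Minimizing over $\sqrt{Q-\|b\|^2}\ge0$ gives $\Theta\|b\|^2$. ∎

For $\alpha=1$, this recovers the known averagedness of a composition of gradient steps [21].

Next we measure how well the server state tracks $A$. Put $A_t=A(x^t)$, $D_t=\|A_{t+1}-A_t\|$, and

$$\zeta^a_t=\|a^{t+1}-A_t\|^2,\qquad\zeta^m_t=\|m^{t+1}-A_t\|^2,\qquad\zeta^v_t=\big\|\sqrt{v^{t+1}}-|A_t|\big\|^2 .$$

Define

$$Z_t=\zeta^a_t+\zeta^m_t+\zeta^v_t,\qquad E_t=\frac{5\zeta^a_t}\nu+\frac{\zeta^m_t}{1-\beta_1}+\frac{\zeta^v_t}{1-\beta_2},$$

so that $Z_t\le E_t\le5Z_t/\nu$.

**Lemma A.3 (Tracking).** *We have $Z_0\le3\|A_0\|^2+dv_0$ and*

$$E_{t+1}\le E_t-Z_t/2+18D_t^2/\nu^2 .$$

*Proof.* The errors satisfy

$$
\begin{aligned}
\zeta^a_{t+1}&\le\bar\alpha\big(\sqrt{\zeta^a_t}+D_t\big)^2,\\
\zeta^m_{t+1}&\le\beta_1\big(\sqrt{\zeta^m_t}+D_t\big)^2+(1-\beta_1)\zeta^a_{t+1},\\
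\zeta^v_{t+1}&\le\beta_2\big(\sqrt{\zeta^v_t}+D_t\big)^2+(1-\beta_2)\zeta^a_{t+1}.
\end{aligned}
$$

The first line follows from Lemma A.1 and the second from Jensen's inequality. The third uses, in each coordinate, the reverse triangle inequality for the norm $(r_1,r_2)\mapsto\sqrt{\beta_2r_1^2+(1-\beta_2)r_2^2}$.

For $b\in[0,1)$, Young's inequality gives $b(e+D)^2\le\frac{1+b}2e^2+\frac2{1-b}D^2$. In particular,

$$\zeta^a_{t+1}\le(1-\alpha/2)\zeta^a_t+2D_t^2/\alpha . \tag{7}$$

Applying it to the other two lines as well,

$$E_{t+1}-E_t\le-\tfrac52\zeta^a_t-\tfrac12(\zeta^m_t+\zeta^v_t)+14D_t^2/\nu^2+2\zeta^a_{t+1}.$$

The recursion follows from $2\zeta^a_{t+1}\le2\zeta^a_t+4D_t^2/\nu^2$. In the first round, the same three arguments give $\zeta^a_0,\zeta^m_0\le\|A_0\|^2$ and $\zeta^v_0\le\|A_0\|^2+dv_0$. ∎

**Lemma A.4 (Signs).** *Suppose $\beta_1^2<\beta_2$, $A(0)=0$ and $\eta_t\le\bar\eta$. Then*

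$$\|u^t\|_\infty\le C_0:=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}} .$$

*For each $c>0$, there are $t_0$ and $\rho_0$ such that, whenever $\|x^0\|\ge\rho_0$ and $t\ge t_0$,*

$$|(A_t)_j|\ge c\|x^0\|\quad\Longrightarrow\quad u^t_j\operatorname{sign}(A_t)_j\ge\tfrac12 .$$

*Here $t_0$ and $\rho_0$ depend only on $c$, $d$, $\bar\eta$ and the hyperparameters, and not on the losses.*

*Proof.* The first bound is the Cauchy–Schwarz inequality applied to the geometric sums defining $m^{t+1}$ and $v^{t+1}$. By Lemma A.1, it implies $D_t\le2\bar\eta C_0\sqrt d/(\alpha\lambda)$.

Lemma A.3 gives $E_{t+1}\le(1-\nu/10)E_t+18D_t^2/\nu^2$. Hence

$$\sqrt{Z_t}\le C\big(1+(1-\nu/10)^{t/2}\|x^0\|\big)$$

with $C$ independent of the losses. Choose $t_0,\rho_0$ so that $\max\{\epsilon,\sqrt{Z_t}\}\le c\|x^0\|/4$ in the stated range. Then $m^{t+1}_j$ has the sign of $(A_t)_j$ and magnitude at least $\frac34|(A_t)_j|$. The denominator of $u^t_j$ is at most $\frac32|(A_t)_j|$. ∎

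**Lemma A.5 (SGD server).** *Suppose $A(x^\infty)=0$. Let $V$ have a Lipschitz gradient and satisfy, for some $c,C>0$,*

$$c\|x-x^\infty\|^2\le V(x)\le C\|x-x^\infty\|^2,\qquad\langle\nabla V(x),A(x)\rangle\ge c\|x-x^\infty\|^2 .$$

*There are $\eta_*,C'>0$ such that the SGD server with $\eta_t\le\eta_*$ satisfies $\|x^t-x^\infty\|+\|a^t\|\le C'\|x^0-x^\infty\|$. It converges to $x^\infty$ if $\sum_t\eta_t=\infty$.*

*Proof.* Let $\rho_t=\|x^t-x^\infty\|$ and $e_t=\sqrt{\zeta^a_t}$. Both $\|x^{t+1}-x^t\|$ and $D_t$ are $O(\eta_t(\rho_t+e_t))$. Inequality (7) holds for any server. Together with the smoothness of $V$, it gives

$$V(x^{t+1})+e_{t+1}^2\le V(x^t)+e_t^2-c\eta_t\rho_t^2-\tfrac\alpha2e_t^2+O\big(\eta_t\rho_te_t+\eta_t^2(\rho_t^2+e_t^2)\big).$$

For small $\eta_*$, the last term is absorbed by half of the two negative terms. Thus $V(x^t)+e_t^2$ contracts by a factor $1-c'\eta_t$ for some $c'>0$. Since $e_0\le\|A_0\|=O(\rho_0)$, both claims follow. ∎

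Lemmas A.1 and A.5 hold with the same proofs if each local step uses its own convex $L$-smooth loss.

### A.2 Proof of Theorem 3.3

Let $\psi(r)=r-\epsilon\log(1+r/\epsilon)$ and $\Psi(a)=\sum_j\psi(|a_j|)$. The gradient $U(a)=\nabla\Psi(a)=a/(|a|+\epsilon)$ is $(1/\epsilon)$-Lipschitz. Integrating $\psi'(r)=r/(r+\epsilon)$ gives

$$\frac{r^2}{2(r+\epsilon)}\le\psi(r)\le\frac{r^2}{r+\epsilon}. \tag{8}$$

For scalars $m,a$ and $w\ge0$,

$$\Big|\frac m{w+\epsilon}-\frac a{|a|+\epsilon}\Big|\le\frac{|m-a|+\big|w-|a|\big|}\epsilon .$$

Hence $\|u^t-U(A_t)\|\le\sqrt{2Z_t}/\epsilon$.

Define $W_t=\epsilon\Psi(A_t)+\nu E_t/2$. Lemma A.2 gives $\langle u^t,A_{t+1}-A_t\rangle\le-\Theta D_t^2/\eta_t$. By the smoothness of $\Psi$ and Lemma A.3,

$$W_{t+1}-W_t\le-\frac{\epsilon\Theta}{\eta_t}D_t^2+\sqrt{2Z_t}\,D_t+\frac{D_t^2}2-\frac\nu4Z_t+\frac9\nu D_t^2 .$$

Use $\sqrt{2Z_t}D_t\le\nu Z_t/8+4D_t^2/\nu$ and $14/\nu\le\epsilon\Theta/(2\eta_t)$ to obtain

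$$W_{t+1}-W_t\le-\frac\nu8Z_t-\frac{\epsilon\Theta}{2\eta_t}D_t^2 .$$

Put $\kappa=\Theta c_0^2$. By Lemma A.1,

$$D_t^2\ge c_0^2\eta_t^2\|u^t\|^2\ge c_0^2\eta_t^2\big(\tfrac12\|U(A_t)\|^2-2Z_t/\epsilon^2\big).$$

Lemmas A.1 and A.2 imply $\Theta c_0\le1$, so $\kappa\eta_t/\epsilon\le\nu/28$. Therefore

$$W_{t+1}-W_t\le-\frac\nu{16}Z_t-\frac{\epsilon\kappa\eta_t}4\|U(A_t)\|^2 . \tag{9}$$

By Lemma A.3, $W_0\le8\|A_0\|^2+\frac52dv_0$. Since $\|A_0\|\le\|x^0-x^\infty\|/\Theta$, we have $2W_0/\epsilon+2\epsilon\le G$.

Now $W_t\le W_0$ by (9), and $\psi(r)\ge(r-\epsilon)/2$ by (8). It follows that $\|A_t\|_\infty+\epsilon\le G$ for all $t$. Applying (8) again,

$$\frac{\|A_t\|^2}{2G}\le\Psi(A_t)\le G\|U(A_t)\|^2 .$$

Also $\frac\nu{16}Z_t\ge\frac\nu{40}\cdot\frac\nu2E_t$ and $\frac{\kappa\eta_t}{4G}\le\frac\nu{40}$. Thus (9) gives $W_{t+1}\le(1-\frac{\kappa\eta_t}{4G})W_t$, and

$$c_0^2\|x^T-x^\infty\|^2\le\|A_T\|^2\le\frac{2GW_T}\epsilon\le G^2\exp\Big(-\frac\kappa{4G}\sum_{t<T}\eta_t\Big).\qquad∎$$

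### A.3 Proof of Theorem 3.4

We first construct a linear model in which each local step has its own quadratic loss. We then realize this model by two fixed clients, and finally show that Adam cannot approach the solution.

#### A.3.1 A linear model

By continuity, choose $h\in(0,L)$ such that (2) remains negative when $\omega$ is replaced by $\omega_h=1/h-\gamma/2$. Call this value $\Theta_h$. For $0\le\tau<K$, define

$$g^\circ_\tau=1-\frac{\ell_\tau-\bar\ell}{2\omega_h},\qquad k_\tau=\frac{g^\circ_\tau}h+\ell_\tau+\gamma\sum_{r<\tau}g^\circ_r .$$

Then $\operatorname{avg}g^\circ_\tau=1$, and

$$\operatorname{avg}k_\tau g^\circ_\tau=\omega_h\Big(1+\frac{s^2}{4\omega_h^2}\Big)+\frac{\gamma K}2+\bar\ell-\frac{s^2}{2\omega_h}=\Theta_h<0 . \tag{10}$$

For $\xi\in\mathbb R^{N+1}$, let $w=\xi_{N+1}$ and $p=\langle\xi,\mathbf e\rangle$, where $\mathbf e=(1,\dots,1,0)/\sqrt N$. Let $\mathcal P$ be the plane spanned by $\mathbf e$ and the last coordinate vector. For small $\delta>0$, let step $\tau$ use the loss

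$$f_\tau(\xi)=\frac h2(w+\delta k_\tau p)^2+\frac{\delta^3}2\|\xi\|^2 .$$

The local dynamics preserve $\mathcal P$. In the coordinates $(p,w)$, the equilibrium field is a $2\times2$ matrix $\mathsf A$ that does not depend on $N$.

Put $X=\delta p$ and write the equilibrium as $(\delta b_1,b_2)$. With $g_\tau=h(w_\tau+k_\tau X_\tau)$, equations (1) and (4) become

$$
\begin{aligned}
X_\tau&=X-\delta^2\ell_\tau b_1-\gamma\sum_{r<\tau}(\delta^2k_rg_r+\delta^3X_r),& b_1&=\operatorname{avg}(k_\tau g_\tau+\delta X_\tau),\\
w_\tau&=w-\ell_\tau b_2-\gamma\sum_{r<\tau}(g_r+\delta^3w_r),& b_2&=\operatorname{avg}(g_\tau+\delta^3w_\tau).
\end{aligned}
$$

At $\delta=0$ we have $X_\tau=X$. The equation for $b_2$ then has a unique solution by Lemma A.1, and $b_1$ is explicit. The linear system is therefore nonsingular near $\delta=0$, and $(b_1,b_2)^\top=M(X,w)^\top$ with $M$ continuous in $\delta$.

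We evaluate $M$ at $\delta=0$.

- For $(X,w)=(1,0)$, the solution is $g_\tau=g^\circ_\tau$ and $b_2=1$. By (10), $M_{11}=\Theta_h$ and $M_{21}=1$.
- For $(X,w)=(0,1)$, we have $w_K=(1-\gamma h)^K-R_0b_2$ with $|R_0|\le\bar\alpha\lambda$, and $\lambda b_2=1-w_K$. Since $|1-\gamma h|<1$, this gives $M_{22}>0$.

Fix $\delta>0$ so small that $\gamma\delta^3<1$, all Hessians $\nabla^2f_\tau$ have spectrum in $[\delta^3,L)$, and

$$M_{11}<0,\qquad M_{21}>0,\qquad \delta^2M_{11}+M_{22}>0 .$$

By (5), the final local iterate is $\mathsf Qx-\mathsf Ra$ with $\|\mathsf Q\|<1$ and $\|\mathsf R\|\le\bar\alpha\lambda$. Thus $\mathsf A=(\lambda I-\mathsf R)^{-1}(I-\mathsf Q)$ has positive determinant. Since $\mathsf A=\operatorname{diag}(\delta,1)\,M\operatorname{diag}(\delta,1)$, we obtain $\det M>0$ and $\operatorname{tr}\mathsf A>0$.

Both eigenvalues of $\mathsf A$ therefore have positive real part. The Lyapunov equation $H\mathsf A+\mathsf A^\top H=I$ has a positive definite solution, so Lemma A.5 applies to this model on $\mathcal P$.

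#### A.3.2 Realization by two clients

Fix a radius $R$. We add a coordinate $z$ that tells each client which local step it is taking.

The numbers $\theta_\tau=1-(1-\gamma\delta^3)^\tau$, $0\le\tau<K$, are distinct. Choose smooth functions $\phi_\tau:\mathbb R\to[0,1]$ with disjoint compact supports and $\phi_\tau=1$ near $\theta_\tau$. Let $\chi_0:\mathbb R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,0]$ and to $0$ on $[1,\infty)$. Put $\chi(\xi)=\chi_0(\sigma\log(\|\xi\|/R))$, with $\chi(0)=1$. Define

$$F_1(\xi,z)=f_0(\xi)+\chi(\xi)\sum_\tau\phi_\tau(z/B)\big(f_\tau-f_0\big)(\xi)+\frac{\delta^3}2(z-B)^2,$$

$$F_2(\xi,z)=F_1(\xi,-z).$$

For $0<\sigma\le1$, we have $\|\nabla\chi\|=O(\sigma/\|\xi\|)$ and $\|\nabla^2\chi\|=O(\sigma/\|\xi\|^2)$. Each $f_\tau-f_0$ is a quadratic form. Hence the $\xi\xi$ block of $\nabla^2F_1$ is a convex combination of the $\nabla^2f_\tau$, plus $O(\sigma)$.

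Since $\chi$ has compact support, the mixed block is $O(1/B)$ and the $zz$ entry is $\delta^3+O(1/B^2)$. Taking $\sigma$ small and then $B$ large makes both clients $L$-smooth and $\delta^3/2$-strongly convex. The difference of their gradients is bounded, and $\nabla F(0)=0$, so $x^*=0$.

Identify $\mathcal P$ with $\mathcal P\times\{0\}$, and start a round with $x,a\in\mathcal P$. By induction, client 1 has $z_\tau=B\theta_\tau$ and client 2 has $z_\tau=-B\theta_\tau$, because every $\phi_r$ is constant near $\theta_\tau$. Their offsets in $z$ cancel. In the variable $\xi$, both use the loss $f_0+\chi(f_\tau-f_0)$ at step $\tau$. Its gradient preserves $\mathcal P$ because $\chi$ is radial.

Consequently $\mathcal T$ maps $\mathcal P\times\mathcal P$ into $\mathcal P$. It agrees with the linear model whenever that model's local iterates have norm less than $R$. In particular $A(0)=0$, so $x^\infty=x^*$.

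Adam treats the first $N$ coordinates identically and does not move $z$. Thus $x^0\in\mathcal P$ implies $x^t\in\mathcal P$ for all $t$.

#### A.3.3 A region that Adam cannot enter

Choose $N$ so that $|M_{11}|\delta\sqrt N\ge2|M_{12}|C_0$. On $\mathcal P$, define the norm

$$\mathcal N(x)=\max\{|b_1|,\ \kappa_1|w|\},\qquad b_1=M_{11}X+M_{12}w,\qquad\kappa_1=\frac{\det M}{2M_{21}} .$$

One server step changes $\mathcal N$ by at most a constant $J$, which is independent of $R$, $\sigma$ and $B$.

Let $x^0$ be the positive multiple of $\mathbf e$ with $\mathcal N(x^0)=3r$, where $r$ will be large. After choosing $r$, take $R$ so large that $A=\mathsf A$ on $\{\mathcal N\le3r\}$. This is possible by Section A.3.2 and the uniqueness of the equilibrium. There is no circularity, since the constants in Lemma A.4 do not depend on the losses.

Suppose $r\le\mathcal N(x^t)\le2r$. In both cases below, the relevant coordinates of $A_t$ have magnitude at least $c\|x^0\|$, with $c>0$ independent of $r$. Take $t_0$ from Lemma A.4 for this $c$, and let $t\ge t_0$ and $r$ be large.

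*Case 1: $\mathcal N(x^t)=|b_1|$.* Each of the first $N$ coordinates of $A_t$ equals $\delta b_1/\sqrt N$. By Lemma A.4 and $M_{11}<0$,

$$\operatorname{sign}(b_1^t)\,(b_1^{t+1}-b_1^t)\ge\eta_t\Big(\frac{|M_{11}|\delta\sqrt N}2-|M_{12}|C_0\Big)\ge0 .$$

*Case 2: $\mathcal N(x^t)=\kappa_1|w|$.* Here

$$b_2=\frac{M_{21}b_1+w\det M}{M_{11}},\qquad|M_{21}b_1|\le\tfrac12|w|\det M .$$

So $b_2$ has the sign opposite to $w$, and $|b_2|\ge|w|\det M/(2|M_{11}|)$. By Lemma A.4, $|w|$ increases.

In both cases $\mathcal N(x^{t+1})\ge\mathcal N(x^t)$.

Now require $r\ge J(t_0+1)$. Then $\mathcal N(x^t)\ge2r$ for $t\le t_0$. Afterwards, $\mathcal N$ cannot decrease while it lies in $[r,2r]$, and it cannot jump across this interval. Hence $\mathcal N(x^t)\ge r$ for all $t$. Strong convexity gives $\|\nabla F(x^t)\|\ge\delta^3\|x^t\|/2\ge\varrho$ once $r$ is large. This proves (a).

For (b), Lemma A.5 bounds all local iterates of the SGD-server run on the linear model by a constant times $r$, uniformly over small steps. Take $R$ larger than this bound too. The run on $F_1,F_2$ then coincides with the linear run and converges to $0$. Without the amendment, $\ell_\tau\equiv0$ and $\Theta>0$, so Theorem 3.3 applies. ∎

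### A.4 Proof of Theorem 3.7

Use the notation of Lemma A.2 with $x'=x^\infty$, so that $b=A(x)$. Let $\xi=x-x^\infty$, and let $y^\infty_{i,\tau}$ be the local iterates started from $(x^\infty,0)$. Define the convex, nonnegative, $L$-smooth function

$$\Phi(\xi)=\operatorname{avg}\big[F_i(y^\infty_{i,\tau}+\xi)-F_i(y^\infty_{i,\tau})-\langle\nabla F_i(y^\infty_{i,\tau}),\xi\rangle\big].$$

Then $\nabla\Phi(\xi)=b+\operatorname{avg}h_{i,\tau}$, where

$$h_{i,\tau}=\nabla F_i(y^\infty_{i,\tau}+\xi)-\nabla F_i(y^\infty_{i,\tau}+e_{i,\tau}).$$

We have $h_{i,0}=0$. For $\tau\ge1$, write $\xi-e_{i,\tau}=\ell_\tau b+w_{i,\tau}$ with $w_{i,\tau}=\gamma\sum_{r<\tau}g_{i,r}$. Cocoercivity gives

$$\ell_\tau\langle h_{i,\tau},b\rangle\ge\frac{\|h_{i,\tau}\|^2}L-\|h_{i,\tau}\|\|w_{i,\tau}\|\ge-\frac L4\|w_{i,\tau}\|^2\ge-\frac{L\gamma^2\tau}4\sum_{r<K}\|g_{i,r}\|^2 .$$

Dividing by $\ell_\tau=\bar\alpha\eta_l\tau$ and averaging,

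$$\langle\nabla\Phi(\xi),b\rangle\ge\|b\|^2-\frac{\alpha^2\Lambda}{4\bar\alpha}Q .$$

From (6) and Young's inequality, $\langle\xi,b\rangle\ge\frac\omega2Q-\frac{s^2}{2\omega}\|b\|^2$.

Take $V=\frac12\|\xi\|^2+\frac{s^2}{2\omega}\Phi(\xi)$. Since $s^2\le\bar\alpha^2\lambda^2/12$,

$$\langle\nabla V,b\rangle\ge\Big(\frac\omega2-\frac{\bar\alpha\alpha^2\Lambda\lambda^2}{96\,\omega}\Big)Q .$$

The coefficient is positive by hypothesis, and $Q\ge\|b\|^2\ge c_0^2\|\xi\|^2$. Lemma A.5 completes the proof. ∎

### A.5 Proof of Theorem 4.1

Use $\mathbf e$, $\mathcal P$, $p$ and $w$ from Section A.3.1. For a small $\theta>0$, choose orthonormal coordinates on $\mathcal P$ in which $\mathbf e=(\cos2\theta,\sin2\theta)$. Let $\mathcal C_0\subset\mathcal P$ be the wedge of polar angles $[0,\theta]$, and let $\mathcal C=\mathcal C_0+\mathcal P^\perp$.

A gradient step of size $1/L$ is the projection onto $\mathcal C$. The local recursion is therefore

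$$y_{\tau+1}=\operatorname{Proj}_{\mathcal C}(y_\tau)-\bar\alpha\eta_la .$$

The field $A$ is positively homogeneous, takes values in $\mathcal P$, and depends only on the component of $x$ in $\mathcal P$.

Let $x=(\cos\varphi,\sin\varphi)$ with $\theta<\varphi<3\theta$. Its projection is $(x_1^\circ,x_2^\circ)=\cos(\varphi-\theta)(\cos\theta,\sin\theta)$. We look for an equilibrium $\eta_la=(-\sigma_1,\sigma_2)$ with $\sigma_1,\sigma_2>0$.

The amendment then moves points right and down, so each later projection only replaces a negative second coordinate by zero. Hence

$$y_K=\Big(x^\circ_1+K\bar\alpha\sigma_1,\ \big(x^\circ_2-(K-1)\bar\alpha\sigma_2\big)_+-\bar\alpha\sigma_2\Big).$$

The equation $K\eta_la=x-y_K$ becomes

$$\sigma_1=\frac{\sin\theta\sin(\varphi-\theta)}{\alpha K},\qquad(K-\bar\alpha)\sigma_2=\sin\varphi-\big(x^\circ_2-(K-1)\bar\alpha\sigma_2\big)_+ .$$

Since $\sin\varphi>x^\circ_2$, the intermediate value theorem gives a solution with $0<\sigma_2\le\sin\varphi/(K-\bar\alpha)$. By uniqueness, it is $A(x)$.

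The gradient $\nabla F(x)$ points along $(-\sin\theta,\cos\theta)$, so $\langle\nabla F(x),A(x)\rangle>0$, as stated in Section 5. However,

$$\eta_l\langle A(x),\mathbf e\rangle\le-\frac{\sin\theta\sin(\varphi-\theta)\cos2\theta}{\alpha K}+\frac{\sin\varphi\sin2\theta}{K-1+\alpha}.$$

At $\varphi=2\theta$, the right side equals

$$\sin^2\theta\,\Big(\frac{4\cos^2\theta}{K-1+\alpha}-\frac{\cos2\theta}{\alpha K}\Big).$$

By hypothesis, this is negative for small $\theta$. Fix such a $\theta$. By continuity and homogeneity, there are $c_1>0$ and $\kappa_2\in(0,1]$, independent of $N$, such that

$$\langle A(x),\mathbf e\rangle\le-c_1p\quad\text{and}\quad F(x)\ge c_1p^2\qquad\text{whenever }|w|\le\kappa_2p .$$

Choose $N$ with $\kappa_2\sqrt N\ge2C_0$, and let $\|x^0-r\mathbf e\|<\kappa_2r/8$. Consider the set

$$\mathcal S=\{p\ge r/2,\ |w|\le\kappa_2p\}.$$

On $\mathcal S$, each of the first $N$ coordinates of $A$ is at most $-c_1r/(2\sqrt N)\le-c\|x^0\|$, with $c>0$ independent of $r$. Take $t_0$ from Lemma A.4. Server steps are bounded, so for large $r$ we have $\|x^{t_0}-r\mathbf e\|\le\kappa_2r/4$, and hence $x^{t_0}\in\mathcal S$.

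If $t\ge t_0$ and $x^t\in\mathcal S$, Lemma A.4 gives

$$p^{t+1}\ge p^t+\eta_t\sqrt N/2,\qquad|w^{t+1}|\le|w^t|+C_0\eta_t\le\kappa_2p^{t+1}.$$

Thus the iterates remain in $\mathcal S$, and for all $T\ge t_0$,

$$F(x^T)\ge c_1\Big(\frac r2+\frac{\sqrt N}2\sum_{t_0\le t<T}\eta_t\Big)^2 .\qquad∎$$
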